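# On the number of formal solutions to interval linear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many isolated formal solutions an interval linear $n\times n$-system $\mathbf Ax=\mathbf b$ can have in Kaucher arithmetic. For all sufficiently large $n$, the maximum lies between $1.2^n\,n!$ and $5.5^n\,n!$. If no element of $\mathbf A$ has endpoints of opposite signs, it lies between $4^{n-1}$ and $4^n$. For each $n\ge2$, we construct a matrix for which every right-hand side has a formal solution and almost every right-hand side has exactly $(n-1)!$ of them. Absolute regularity does not prevent factorial growth: a system of order $2m+3$ can have at least $2^m(m!)^2$ isolated formal solutions although all its point matrices are absolutely regular.

## 1. Introduction

This paper is about square systems of equations

$$\mathbf a_{i1}x_1+\mathbf a_{i2}x_2+\dots+\mathbf a_{in}x_n=\mathbf b_i,\qquad i=1,\dots,n,\tag{1}$$

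written briefly as $\mathbf Ax=\mathbf b$, whose data belong to Kaucher interval arithmetic $\mathbb{KR}$ [3].

**Definition 1.** A *formal solution* of (1) is a vector $\mathbf x\in\mathbb{KR}^n$ for which the product $\mathbf{Ax}$, evaluated in $\mathbb{KR}$, equals $\mathbf b$. It is *isolated* if some neighbourhood of it contains no other formal solution. We denote by $N(n)$ the largest number of isolated formal solutions of a system of order $n$.

H. Ratschek and W. Sauer [8] studied such solutions for a single equation. S. P. Shary [9] used them to estimate solution sets of interval systems. A. V. Lakeyev showed that finding them is NP-hard and investigated their existence and uniqueness [4, 5].

Our starting point is Shary's paper [10], which treats two kinds of numerical methods. Its convergence conditions for splitting methods imply that the formal solution is unique. Its theorem on the subdifferential Newton method concerns narrow matrices consisting of absolutely regular point matrices, and does not assert uniqueness. This raises a question: when one formal solution has been computed, how many others can there be?

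We know of no earlier study of the growth of $N(n)$. An absolute value equation in $d$ real unknowns has at most $2^d$ isolated solutions, one in each orthant (see [2]). Since (1) has $2n$ unknown endpoints, one might expect the answer to be about $4^n$. This is correct when no coefficient has endpoints of opposite signs (Theorem 1). In general, however,

$$1.2^n\,n!\ \le\ N(n)\ \le\ 5.5^n\,n!\qquad\text{for all sufficiently large }n.\tag{2}$$

The lower bound (Theorem 4) holds even with proper data and proper solutions, that is, in classical interval arithmetic. Thus $\log(N(n)/n!)$ has exact order $n$. We do not determine the best constants in (2).

Factorial multiplicity does not need a special right-hand side. For $n\ge2$ there is a nonempty open set of matrices for which almost every $\mathbf b$ has at least $(n-1)!$ formal solutions (Theorem 3 and its corollary). Nor is it caused by singular point matrices inside $\mathbf A$. When all of them are absolutely regular, the maximum is still $n^ne^{O(n)}$ (Theorem 5).

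The constructions use several known ideas. The pairing of knots in §4.1 is the one behind Gaussian quadrature for linear splines [6]. The parity argument of §4.2 is a form of Gale's evenness condition [1]. Separating the magnitudes of coefficients to obtain many real solutions, as in §4.3, is familiar from polynomial systems [11]. Our proofs do not depend on these works.

## 2. Kaucher interval arithmetic

An element of $\mathbb{KR}$ is a pair $\mathbf x=[\underline{\mathbf x},\overline{\mathbf x}]$ of real numbers. It is *proper* if $\underline{\mathbf x}\le\overline{\mathbf x}$. Following the standard immersion of [10], we identify $\mathbf x$ with the point

$$(u,v)=(-\underline{\mathbf x},\ \overline{\mathbf x})$$

of the plane, and $\mathbb{KR}^n$ with $\mathbb R^{2n}$. Square brackets display endpoints, and round brackets display these plane coordinates. Linearity, bases and hyperplanes always refer to the vector space $\mathbb R^{2n}$.

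Interval addition is addition of vectors, and $\ominus$ denotes subtraction of vectors. The midpoint and the radius are $\operatorname{mid}\mathbf x=(v-u)/2$ and $\operatorname{rad}\mathbf x=(v+u)/2$. An interval vector is *balanced* if its midpoint is zero.

Put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Kaucher's multiplication table [10, Table 1] takes the form

$$\mathbf a\mathbf x=\bigl(f_{\mathbf a}(v,u),\,f_{\mathbf a}(u,v)\bigr),\qquad
f_{\mathbf a}(u,v)=
\begin{cases}
\overline{\mathbf a}\,v^+-\underline{\mathbf a}\,v^-, & \underline{\mathbf a},\overline{\mathbf a}\ge0,\\
-\underline{\mathbf a}\,u^++\overline{\mathbf a}\,u^-, & \underline{\mathbf a},\overline{\mathbf a}\le0,\\
\max\{0,\,-\underline{\mathbf a}\,u,\ \overline{\mathbf a}\,v\}, & \underline{\mathbf a}\le0\le\overline{\mathbf a},\\
\min\{0,\,-\overline{\mathbf a}\,u,\ \underline{\mathbf a}\,v\}, & \overline{\mathbf a}\le0\le\underline{\mathbf a}.
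\end{cases}\tag{3}$$

The product is jointly continuous and agrees with the classical one on proper intervals. Multiplication by a point interval $c=[c,c]$ is a linear map of the plane:

$$\operatorname{mid}(c\mathbf x)=c\operatorname{mid}\mathbf x,\qquad \operatorname{rad}(c\mathbf x)=|c|\operatorname{rad}\mathbf x.\tag{4}$$

**Definition 2.** An interval $\mathbf a$ is *sign-changing* if $\underline{\mathbf a}\,\overline{\mathbf a}<0$.

**Definition 3** [10]. A real square matrix $A$ is *absolutely regular* if both $A$ and the matrix $|A|$ of the absolute values of its elements are nonsingular.

## 3. Theory

### 3.1. Cells and the upper bound

Let $k_j$ be the number of sign-changing elements in column $j$ of $\mathbf A$. By (3), the map $\mathbf x\mapsto\mathbf{ax}$ can fail to be locally linear only on the four coordinate half-axes and, for sign-changing $\mathbf a$, on at most two further rays.

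The plane of the unknown $x_j$ is therefore divided into at most $2k_j+4$ closed convex sectors on which all the products $\mathbf a_{ij}x_j$ are linear. We call a product of such sectors, one for each $j$, a *cell*. The map $\mathbf x\mapsto\mathbf{Ax}$ is linear on every cell.

**Theorem 1.** *The set of formal solutions of (1) has at most $\prod_j(2k_j+4)$ connected components. In particular, $N(n)\le(2n+4)^n$. For matrices without sign-changing elements, the largest number of isolated formal solutions lies between $4^{n-1}$ and $4^n$.*

*Proof.* The solutions in one cell form a convex set, so each cell meets at most one component. This proves the upper bounds.

For the lower bound, consider the system

$$[1,3]\,x_i+\sum_{j\ne i}2x_j=[-1,1]\quad(i<n),\qquad\quad x_1+\dots+x_n=0.$$

Given the last equation, the $i$-th one is equivalent to $[1,3]x_i\ominus2x_i=[-1,1]$. By (3), this says $(|u_i|,|v_i|)=(1,1)$. Each of $x_1,\dots,x_{n-1}$ thus takes four values independently, and they determine $x_n$. ∎

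Since $(2n+4)^n\le e^2(2n)^n\le e^2(2e)^n\,n!$ and $2e<5.5$, the upper bound in (2) follows.

### 3.2. The degree of an interval matrix

Suppose that $\mathbf{Ax}=0$ only for $\mathbf x=0$. By continuity and positive homogeneity, $\|\mathbf{Ax}\|\to\infty$ as $\|\mathbf x\|\to\infty$. The map $\mathbf x\mapsto\mathbf{Ax}$ then has a Brouwer degree, denoted $\deg\mathbf A$. We use three standard properties of the degree (see [7, Chapter 6]).

- It is constant along a continuous path of such matrices.
- If it is nonzero, the map is onto.
- Suppose that every solution of $\mathbf Ax=\mathbf b$ lies in the interior of a cell on which the map is nonsingular. Then $\deg\mathbf A$ is the sum of the signs of the corresponding determinants.

The assumption in the last property holds for all $\mathbf b$ outside finitely many hyperplanes. Indeed, the images of the cell boundaries and of the singular cells lie in finitely many proper subspaces. For all other $\mathbf b$, the number of formal solutions is finite, is at least $|\deg\mathbf A|$, and has the parity of $\deg\mathbf A$.

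## 4. Systems with many formal solutions

### 4.1. Matrices with equal columns

Fix $n\ge2$ and consider the column

$$\mathbf a=\bigl([-1,2],\ [-1,3],\ \dots,\ [-1,n],\ 1\bigr)^\top .$$

For $\theta>0$, put $g_\theta(u,v)=\max\{0,\theta u,v\}$. By (3), the components of $\mathbf ax$ for a single interval $x=(u,v)$ are

$$\mathbf a_ix=\bigl(g_{i+1},\ (i+1)\,g_{1/(i+1)}\bigr)\quad(i<n),\qquad\quad \mathbf a_nx=(u,v).\tag{5}$$

Define points $r_0,\dots,r_{2n-1}$ of the plane, in counterclockwise order, as

$$(0,-1),\quad (n,1),\ \dots,\ (2,1),\quad (1,2),\ \dots,\ (1,n),\quad(-1,0).$$

For $1\le s\le2n-2$, let $\theta_s$ be the slope of $r_s$. These slopes are $1/n<\dots<1/2<2<\dots<n$, exactly the parameters occurring in (5).

Indices are taken modulo $2n$, and a pair $\{s,s+1\}$ is called an *edge*. The convex sectors spanned by $r_s$ and $r_{s+1}$ cover the plane, and all the functions in (5) are linear on each of them.

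**Proposition 1.** *The vectors $e_s=\mathbf ar_s$, $s=0,\dots,2n-1$, form a basis of $\mathbb R^{2n}$.*

*Proof.* Otherwise, by (5), some nontrivial linear combination of the $2n$ functions $u,v,g_{\theta_1},\dots,g_{\theta_{2n-2}}$ vanishes at all the points $r_s$. It is linear on each sector, so it vanishes identically. Among these functions, only $g_{\theta_s}$ is non-differentiable at $r_s$, so its coefficient is zero for each $s=1,\dots,2n-2$. The coefficients of $u$ and $v$ are then zero too, a contradiction. ∎

In this subsection and the next, the *coordinates* of an interval $n$-vector are taken in this basis. Its *support* is the set of indices of its nonzero coordinates.

**Proposition 2.** *Consider the equation $\mathbf ax_1+\dots+\mathbf ax_k=\sum_s c_se_s$.*

*(a) If it is solvable, then $c\ge0$, and the support of $c$ contains at most $k$ even and at most $k$ odd indices.*

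*(b) If $c\ge0$ and its support is covered by $k$ disjoint edges, the equation is solvable.*

*(c) If $c\ge0$ and its support has $2k$ elements, the number of solutions is $k!$ times the number of partitions of the support into edges.*

*Proof.* Every interval can be written as $x=\xi r_s+\xi'r_{s+1}$ with $\xi,\xi'\ge0$, and then $\mathbf ax=\xi e_s+\xi'e_{s+1}$. Each edge has one even and one odd index, which gives (a).

For (b), assign the edges bijectively to the unknowns. To the unknown that receives $\{s,s+1\}$, give the value $c_sr_s+c_{s+1}r_{s+1}$.

In case (c), the supports of the $k$ summands must be disjoint edges that cover the support of $c$. Hence every solution arises as in (b). Different partitions or assignments give different solutions. ∎

Put $\mathbf b^*=e_0+\dots+e_{2n-1}$. Multiplication by the point interval $-1$ exchanges $u$ and $v$. It sends $r_s$ to $r_{2n-1-s}$ and commutes with multiplication by $\mathbf a$. It therefore reverses the order of the coordinates of an interval vector. In particular, $\mathbf b^*$ is balanced:

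$$\mathbf b_i^*=[-w_i,w_i].$$

By (5), all the $w_i$ are positive integers.

**Theorem 2.** *Let $n\ge2$, and let all $n$ columns of $\mathbf A$ equal $\mathbf a$. For every $\mathbf b$ with positive coordinates, the system $\mathbf Ax=\mathbf b$ has exactly $2\cdot n!$ formal solutions. For $\mathbf b=\mathbf b^*$, exactly $n!$ of them are proper.*

*Proof.* A cycle of length $2n$ has two partitions into edges, so the count follows from Proposition 2(c).

Let $\mathbf b=\mathbf b^*$. The partition containing $\{0,1\}$ gives the intervals $[-n,0]$ and $[0,n]$, together with $n-2$ intervals having $u,v>0$. All of these are proper. The other partition gives, among others, the improper interval $r_{2n-1}+r_0=[1,-1]$. ∎

**Corollary.** *Let $1\le k<n$. For matrices with at most $k$ sign-changing elements in each column, the largest number of isolated formal solutions lies between $\bigl(2\,(k+1)!\bigr)^{\lfloor n/(k+1)\rfloor}$ and $(2k+4)^n$.*

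*Proof.* Take independent copies of the system of order $k+1$ from Theorem 2, and complete them by equations $x_j=0$. The upper bound comes from Theorem 1. ∎

### 4.2. Many solutions for almost every right-hand side

The matrix of Theorem 2 reaches only right-hand sides with nonnegative coordinates. Changing one column removes this restriction. Let $d$ be the point vector with components $d_i=(-1)^iw_i$.

**Proposition 3.** *The coordinates $q_0,\dots,q_{2n-1}$ of $d$ are nonzero and alternate in sign.*

*Proof.* For a function $g$ on the plane, put $L(g)=\sum_sq_s\,g(r_s)$. Reading the equality $d=\sum_s q_se_s$ by means of (5), we get

$$L(v)=d_n,\qquad (i+1)\,L(g_{1/(i+1)})=d_i,\qquad L(g_{i+1})=-d_i\qquad(i<n).$$

Let $\gamma_0=v$, and let $\gamma_s=g_{\theta_s}$ for $1\le s\le n$. Here $\theta_s=1/(n+1-s)$ for $s<n$, and $\theta_n=2$. Hence $L(\gamma_s)$ has the sign $(-1)^{n-s}$ for $0\le s\le n$.

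Define $h_0=\gamma_1-\gamma_0$, $h_1=\gamma_2-\gamma_1$ and, for $2\le s\le n-1$,

$$h_s=(\theta_{s+1}-\theta_s)\,\gamma_{s-1}-(\theta_{s+1}-\theta_{s-1})\,\gamma_s+(\theta_s-\theta_{s-1})\,\gamma_{s+1}.$$

Every $g_\theta$ vanishes at $r_0$ and $r_{2n-1}$. At any other point $r_t$, it equals $\max\{\theta,\theta_t\}$ times the first coordinate of $r_t$. It follows that $h_s$ is positive at $r_s$ and zero at all the other points $r_t$. Thus $q_s$ has the sign of $L(h_s)$.

In $h_s$, the coefficient of $\gamma_s$ is negative and those of its neighbours are nonnegative. So $q_s$ has the sign $(-1)^{n-s+1}$ for $0\le s\le n-1$.

Finally, multiplication of the point vector $d$ by $-1$ both negates its coordinates and reverses their order. Hence $q_{2n-1-s}=-q_s$, which extends the sign formula to all $s$. ∎

**Theorem 3.** *Let $n\ge2$ and $\mathbf A=(\mathbf a,\dots,\mathbf a,d)$. The system $\mathbf Ax=\mathbf b$ has a formal solution for every $\mathbf b\in\mathbb{KR}^n$. For all $\mathbf b$ outside finitely many hyperplanes, it has exactly $(n-1)!$ formal solutions.*

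*Proof.* Let $c_s$ be the coordinates of $\mathbf b$, and put $\mu=\operatorname{mid}x_n$, $\rho=\operatorname{rad}x_n$. By (4), the vector $d\,x_n$ has midpoint $\mu d$ and radius $\rho w$, so its coordinates are $\mu q_s+\rho$. The system becomes

$$\mathbf ax_1+\dots+\mathbf ax_{n-1}=\sum_s(c_s-\mu q_s-\rho)\,e_s.\tag{6}$$

By Proposition 2(a), the coordinates on the right must be nonnegative, and must vanish at an even index and at an odd index. Equivalently,

$$\rho=\min_{s\text{ even}}(c_s-\mu q_s)=\min_{s\text{ odd}}(c_s-\mu q_s).\tag{7}$$

By Proposition 3, one of these minima is an increasing bijection of $\mathbb R$ as a function of $\mu$, and the other is a decreasing bijection. So exactly one pair $(\mu,\rho)$ satisfies (7).

For this pair, delete from the cycle one even and one odd index at which the coordinates in (6) vanish. Two paths remain, each with an even number of vertices, possibly zero. They have a unique partition into edges, with $n-1$ edges in total. By Proposition 2(b), equation (6) is solvable. If no third coordinate vanishes, Proposition 2(c) gives exactly $(n-1)!$ solutions.

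If three coordinates vanish, then $\mathbf b$ belongs to the span of $d$, $\mathbf b^*$ and $2n-3$ of the vectors $e_s$. There are finitely many such subspaces, each of dimension less than $2n$. ∎

The next statement shows that the multiplicity survives when the columns are no longer equal.

**Corollary.** *Let $\mathbf A'$ be any interval matrix sufficiently close to the matrix of Theorem 3. Then $\mathbf A'x=\mathbf b$ has at least $(n-1)!$ isolated formal solutions for all $\mathbf b$ outside finitely many hyperplanes.*

*Proof.* For $\mathbf b=0$, relation (7) gives $\mu=\rho=0$, and (6) gives $x_1=\dots=x_{n-1}=0$. So $\deg\mathbf A$ is defined.

For a generic $\mathbf b$, the $(n-1)!$ solutions differ by permutations of $x_1,\dots,x_{n-1}$, and these permutations leave $\mathbf Ax$ unchanged. Exchanging two interval unknowns exchanges two pairs of real variables, which preserves orientation. All the determinants therefore have the same sign, and $|\deg\mathbf A|=(n-1)!$.

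By compactness of the unit sphere, the degree is defined on a ball of matrices around $\mathbf A$, and it is constant there. It remains to apply §3.2. ∎

### 4.3. Exceeding the factorial

An additional exponential factor appears when we use two kinds of columns.

**Theorem 4.** *Let $m\ge2$ be even and $\lambda=(1+\sqrt2)/2$. There is a system of order $m+2$ with proper data that has at least $\lambda^{m-2}\,m!$ proper isolated formal solutions.*

*Proof.* Write $m=2\ell$ and split $\{1,\dots,m\}$ into sets $J_1,J_2$ of size $\ell$. An unknown $x_j$ with $j\in J_\nu$ is said to be *of kind $\nu$*. Let $\pi_1$ be the identity permutation of $\{1,\dots,m\}$, and let $\pi_2$ exchange $2t-1$ and $2t$ for every $t$.

For a large $K$, put $\mathbf c_k=[-kK^k,\ K^k]$. Consider the following system in $x_1,\dots,x_m,z_1,z_2$:

$$\begin{aligned}
\sum_{\nu=1}^2\Bigl(\ \sum_{j\in J_\nu}\mathbf c_{\pi_\nu(i)}\,x_j+\underline{\mathbf c}_{\pi_\nu(i)}\,z_\nu\Bigr)&=[-1,1],&& i=1,\dots,m,\\
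z_\nu+\sum_{j\in J_\nu}x_j&=0,&&\nu=1,2.
\end{aligned}$$

The coefficients of $z_1,z_2$ are real, so these unknowns can be eliminated by (4). For $x=(u,v)$ with $u,v\ge0$, formula (3) gives

$$\mathbf c_kx\ominus\underline{\mathbf c}_kx=K^k\bigl((u-kv)^+,\ (v-ku)^+\bigr).\tag{8}$$

When all the $x_j$ lie in this quadrant, the system therefore reads

$$\sum_{j\in J_1}\Phi_1(x_j)+\sum_{j\in J_2}\Phi_2(x_j)=(1,\dots,1)\in\mathbb R^{2m}.\tag{9}$$

Here the $i$-th *lower* and *upper* components of $\Phi_\nu$ are the two entries of (8) with $k=\pi_\nu(i)$.

*Solutions from matchings.* Put $p_t=K^{-t}(1,t+1)$ for $t=1,\dots,m$. At $p_t$, the first entry of (8) is zero and the second is $K^{k-t}(t+1-k)^+$. As $K\to\infty$, the vector $\Phi_\nu(p_t)$ thus tends to the unit vector of the upper component $\pi_\nu(t)$.

The map $\Phi_\nu$ is linear on the sector spanned by $p_t$ and $p_{t+1}$. We associate this sector with the edge $\{\pi_\nu(t),\pi_\nu(t+1)\}$ on the set of upper components. Exchanging $u$ and $v$ gives sectors associated with the same edges on the set of lower components. On either set, the edges available to the two kinds of unknowns are those of the paths

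$$1,2,3,4,\dots,m\qquad\text{and}\qquad 2,1,4,3,\dots,m,m-1.$$

Assign an available edge to every $x_j$ so that the $m$ edges partition the $2m$ components. Write each $x_j$ as a nonnegative combination of the two generators of its sector. Then (9) becomes a linear system for the $2m$ coefficients, and its matrix tends to a permutation matrix as $K\to\infty$.

For large $K$, this linear system is nonsingular and all the coefficients are close to $1$. We obtain an isolated formal solution with each $x_j$ in the interior of its sector. There are finitely many assignments, so one $K$ serves them all. Different assignments give different solutions.

*Counting the assignments.* The edges $\{2t-1,2t\}$ are available to both kinds. Two consecutive edges of this form may be replaced by $\{2t,2t+1\}$, available to kind 1, and $\{2t-1,2t+2\}$, available to kind 2.

Make $h$ disjoint replacements in total on the two sets of components, so that $h\le\ell$. The resulting edges can be assigned to the unknowns in

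$$\Bigl(\frac{\ell!}{(\ell-h)!}\Bigr)^2(2\ell-2h)!=(\ell!)^2\binom{2\ell-2h}{\ell-h}\ \ge\ 4^{-h}\,m!$$

ways. The inequality follows from $\binom{2t}{t}\le4\binom{2t-2}{t-1}$.

Let $Z_\ell$ be the sum of $4^{-h}$ over all families of disjoint replacements on one set of components, where $h$ is the size of the family. Then $Z_0=Z_1=1$ and $Z_\ell=Z_{\ell-1}+\frac14Z_{\ell-2}$. Since $\lambda^2=\lambda+\frac14$, induction gives $Z_\ell\ge\lambda^{\ell-1}$. We have found at least $Z_\ell^2\,m!\ge\lambda^{m-2}m!$ solutions.

*Properness.* The matrix and all the $x_j$ are proper. Adding $[-R,R]$ to $z_1$ and $z_2$ changes only the right-hand side, because their coefficients are real. For large $R$, all the solutions found become proper. The new right-hand side is then proper as well, being the product of a proper matrix and a proper vector. ∎

Appending an equation $x_{n+1}=0$ shows that $N(n)$ is nondecreasing. Hence $N(n)\ge\lambda^{n-5}(n-3)!$ for $n\ge4$. Since $\lambda>1.2$, this completes the proof of (2).

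## 5. Absolutely regular matrices

### 5.1. What absolute regularity guarantees

We now turn to the regularity assumption used in [10] for the subdifferential Newton method. The following fact is in the spirit of the existence results in [5, 9]. We prove it for comparison with Theorem 5 and do not claim it as new.

**Proposition 4.** *Let $\mathbf A$ be proper, and let every point matrix $A\in\mathbf A$ be absolutely regular. Then $\mathbf Ax=\mathbf b$ has a formal solution for every $\mathbf b$. It has exactly one for balanced $\mathbf b$, and an odd number for almost every $\mathbf b$.*

*Proof.* For a proper interval $\mathbf c$, every linear piece of $f_{\mathbf c}$ in (3) has gradient $(c^-,c^+)$ for some $c\in\mathbf c$. Integrating along the segment from $(v,u)$ to $(u,v)$, we get $\operatorname{mid}(\mathbf cx)=c\operatorname{mid}x$ for some $c\in\mathbf c$. Thus $\operatorname{mid}(\mathbf{Ax})=A\operatorname{mid}\mathbf x$ for some $A\in\mathbf A$. So a balanced $\mathbf b$ can have only balanced solutions.

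On the line $u=v$, the slopes of $f_{\mathbf c}$ lie in the interval $\{|c|:c\in\mathbf c\}$. For balanced $\mathbf x,\mathbf y$, we therefore have

$$\operatorname{rad}(\mathbf{Ax})-\operatorname{rad}(\mathbf{Ay})=|A|\,(\operatorname{rad}\mathbf x-\operatorname{rad}\mathbf y)$$

for some $A\in\mathbf A$. Hence a balanced $\mathbf b$, in particular $\mathbf b=0$, has at most one solution.

Fix $A_0\in\mathbf A$. The same argument applies to all the matrices $(1-t)A_0+t\mathbf A\subseteq\mathbf A$, $0\le t\le1$. So $\deg\mathbf A=\deg A_0$. By (4), multiplication by $A_0$ is an invertible linear map, and its degree is $\pm1$. The remaining assertions follow from §3.2. ∎

### 5.2. Factorial growth persists

By (4), a point matrix acts on midpoints and radii separately. A sign-changing coefficient lets radii influence midpoints, and conversely. We use this to build a feedback between two groups of unknowns that is strong for the interval matrix but weak for each of its point matrices.

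**Theorem 5.** *For every $m\ge1$, there is a system of order $2m+3$ with proper data that has at least $2^m(m!)^2$ proper isolated formal solutions, and in which every point matrix $A\in\mathbf A$ is absolutely regular.*

*Proof.* Let $\tau>0$ be small. For $i=1,\dots,m$, put

$$\mathbf s_i=[1-i,\ i],\qquad \mathbf t_i=[i-1-m,\ i-1+m].$$

The unknowns are $x_1,\dots,x_m$, $y_1,\dots,y_m$ and $z_1,z_2,z_3$. The left-hand sides of the system are

$$\begin{aligned}
&\sum_j(\tau^2\mathbf s_i)\,x_j+\tau^3y_i+\sum_{j\ne i}(i-j)\,y_j+i\,z_2+z_3,&&i=1,\dots,m,\\
&\sum_j(\tau^2\mathbf t_i)\,y_j+(-1-\tau^3)\,x_i+\sum_{j\ne i}x_j+z_1,&&i=1,\dots,m,
\end{aligned}\tag{10}$$

together with

$$z_1+\sum_jx_j,\qquad z_2+\sum_jy_j,\qquad z_3+\sum_j(-j)\,y_j.\tag{11}$$

The right-hand side is the value of these expressions at

$$x_j^*=\bigl[\tfrac54-j,\ j-\tfrac14\bigr],\qquad y_j^*=\bigl[j-\tfrac12-m,\ j-\tfrac12+m\bigr],\qquad z_1^*=z_2^*=z_3^*=[-1,1].$$

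All the data are proper. Let $M$ be the $m\times m$-matrix with elements $\min\{i,j\}$. Its determinant is $1$.

*Absolute regularity.* Take $A\in\mathbf A$. It is specified by real matrices $S,T$ with $S_{ij}\in\mathbf s_i$ and $T_{ij}\in\mathbf t_i$, which are bounded independently of $\tau$. The coefficients of $z_1,z_2,z_3$ in (11) form an identity block. Since $|i-j|-i-j=-2\min\{i,j\}$, the Schur complements of this block in $A$ and in $|A|$ are

$$\begin{pmatrix}\tau^2S&\tau^3I\\-(2+\tau^3)I&\tau^2T\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\tau^2|S|&\tau^3I-2M\\ \tau^3I&\tau^2|T|\end{pmatrix}.$$

For small $\tau$, the blocks $-(2+\tau^3)I$ and $\tau^3I-2M$ are invertible. Eliminating them leaves

$$\tau^3\Bigl(I+\frac{\tau}{2+\tau^3}\,ST\Bigr)\qquad\text{and}\qquad \tau^3\Bigl(I+\tau\,|T|\,(2M-\tau^3I)^{-1}|S|\Bigr).$$

Both matrices are nonsingular for small $\tau>0$, uniformly in $S$ and $T$.

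*The reduced system.* Take midpoints and radii in (10), and eliminate $z_1,z_2,z_3$ by means of (11) and (4). Divide the midpoint equations of the first line, and the radius equations of the second, by $\tau^2$. The system becomes $G_\tau(x,y)=G_\tau(x^*,y^*)$, where $G_\tau$ has the $4m$ components

$$\begin{aligned}
&\sum_j\operatorname{mid}(\mathbf s_ix_j)+\tau\operatorname{mid}y_i,\\
&\sum_j\operatorname{rad}(\mathbf t_iy_j)+\tau\operatorname{rad}x_i,\\
&-(2+\tau^3)\operatorname{mid}x_i+\tau^2\sum_j\operatorname{mid}(\mathbf t_iy_j),\\
&-2(M\operatorname{rad}y)_i+\tau^3\operatorname{rad}y_i+\tau^2\sum_j\operatorname{rad}(\mathbf s_ix_j).
\end{aligned}\tag{12}$$

These expressions also make sense at $\tau=0$.

*Solutions at $\tau=0$.* The last two groups of equations say that $\operatorname{mid}x_j=\frac12$ and $\operatorname{rad}y_j=m$ for all $j$. Under these conditions, and for $\overline x_j>0$, formula (3) gives

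$$\operatorname{mid}(\mathbf s_ix_j)=\tfrac12\min\{i,\ \overline x_j\},\qquad
\operatorname{rad}(\mathbf t_iy_j)=m^2+m\max\{i-1,\ |\operatorname{mid}y_j|\}.\tag{13}$$

Starting from $(x^*,y^*)$, we may therefore permute the $x_j$, permute the $y_j$, and change the signs of any of the midpoints of the $y_j$. This gives $2^m(m!)^2$ distinct solutions at $\tau=0$.

At these points, none of the numbers $\overline x_j$ and $\operatorname{mid}y_j$ is an integer. By (3), all the products $\mathbf s_ix_j$ and $\mathbf t_iy_j$ are then linear in a neighbourhood of each point.

The Jacobian matrix of $G_0$ is block triangular, with four diagonal blocks. The last two groups of (12) contribute $-2I$ and $-2M$. By (13), the other two blocks are the derivatives of the first group with respect to $\operatorname{rad}x$ and of the second with respect to $\operatorname{mid}y$.

At $(x^*,y^*)$, the first of these has elements $\frac12$ for $j\le i$ and zeros elsewhere. The second has elements $m$ for $j\ge i$ and zeros elsewhere. Both are nonsingular. At the other points, their columns are only permuted or changed in sign.

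*Solutions for small $\tau$.* Each of the $2^m(m!)^2$ points has a neighbourhood, independent of $\tau$, on which $G_\tau$ is linear. Its matrix depends continuously on $\tau$ and is nonsingular at $\tau=0$. The right-hand side $G_\tau(x^*,y^*)$ is also continuous in $\tau$. Hence, for small $\tau>0$, there is an isolated solution near each point, and it tends to that point as $\tau\to0$.

The limiting radii of the $x_j$ and $y_j$ are positive. By (11), the limiting radii of $z_1,z_2,z_3$ equal $1$. So all these solutions are proper for small $\tau$. ∎

For $n=2m+3$ we have $2^m(m!)^2\ge2^{-m}(n-3)!$. Even orders are obtained by appending a trivial equation. Together with Theorem 1, this shows that the largest number of isolated formal solutions under the assumptions of Proposition 4 is $n^ne^{O(n)}$.

The radii of the elements in (10) are at most $m\tau^2$, so these matrices are very narrow. Their midpoints, however, approach a singular matrix. Any narrowness condition intended to secure uniqueness must therefore take the conditioning of the point matrices into account.

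## 6. Numerical examples

**Example 1.** For $n=3$, Theorem 2 gives the system

$$\begin{pmatrix}[-1,2]&[-1,2]&[-1,2]\\ [-1,3]&[-1,3]&[-1,3]\\ 1&1&1\end{pmatrix}x=\begin{pmatrix}[-15,15]\\ [-21,21]\\ [-6,6]\end{pmatrix}.$$

It has twelve formal solutions, namely the permutations of

$$\bigl([-3,0],\ [-3,3],\ [0,3]\bigr)\qquad\text{and}\qquad\bigl([-5,2],\ [-2,5],\ [1,-1]\bigr).$$

The system of order $8$ in this family has $80\,640$ formal solutions. This already exceeds the number $4^8=65\,536$ of orthants of $\mathbb R^{16}$. ∎

**Example 2.** For $n=3$, the matrix of Theorem 3 is

$$\begin{pmatrix}[-1,2]&[-1,2]&-15\\ [-1,3]&[-1,3]&21\\ 1&1&-6\end{pmatrix}.$$

Its last column has the coordinates $q=(13,-29,51,-51,29,-13)$.

The right-hand side $([-9,12],[-12,18],[-3,6])^\top$ has the coordinates $(0,0,1,1,1,1)$, and (7) gives $\mu=\rho=0$. The two formal solutions are $([-3,3],[0,3],0)$ and $([0,3],[-3,3],0)$. Almost every other right-hand side also has exactly two. ∎
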